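# Hiding the Slice: How Much Information Does Random Subspace Training Reveal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic analyses of training on a random $d$-dimensional subspace of $\mathbb R^D$ condition on the subspace. The mutual information (MI) between the dataset and the output of a deterministic learner is then typically infinite. We ask what the trained weights reveal when the subspace is not disclosed. For smooth convex objectives, the hidden subspace acts as noise on every degree of freedom except the norm. We compute the exact law of the direction of the minimizer, and bound its MI with the data by a log-determinant of the Hessian, with a companion lower bound for rotation-invariant problems. Neither the sample size nor any norm or Lipschitz constant appears. When the effective rank of the Hessian is much larger than $d$, the answer is asymptotically half a nat per trained coordinate. Over losses with condition number $\kappa$, the worst case is $\Theta(d\log(2+\kappa d/D))$ for $2\le d\le D/2$. The same change of variables gives a generalization bound for smooth, unquantized neural networks that is computable from one training run.

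## 1. Introduction

A learner that reveals little about its training data cannot overfit. Let $S_n=(Z_1,\dots,Z_n)$ be i.i.d. from $\mu$, and let $\ell(w,z)\in[0,1]$ be a loss with population risk $\mathcal R$ and empirical risk $\widehat{\mathcal R}_n$. An algorithm $\mathcal A$ with output $W\in\mathbb R^D$ has generalization error $\mathrm{gen}(\mu,\mathcal A)=\mathbb E[\mathcal R(W)-\widehat{\mathcal R}_n(W)]$.

**Theorem 1.1** (Xu & Raginsky, 2017). $|\mathrm{gen}(\mu,\mathcal A)|\le\sqrt{\mathsf I(W;S_n)/(2n)}$.

A bound on $\mathsf I(W;S_n)$ covers every bounded loss and survives any later processing of the weights. For deterministic training on continuous data, however, this quantity is usually infinite.

**Training on a slice.** Following Li et al. (2018) and Lotfi et al. (2022), Nadjahi et al. (2023; 2024) study weights $W=\Theta W'$, where $\Theta$ is a uniformly random $D\times d$ matrix with orthonormal columns, independent of the data. Their bounds are *disintegrated*: they are proved for each fixed $\Theta$ and then averaged. They obtain finite values in two ways. One uses the individual-sample MI of Bu et al. (2019), which outside simple models is estimated by repeated training. The other quantizes all $d$ coordinates, at a cost of order $d\log(M\sqrt{dn})$ nats when $\|W'\|\le M$. Sefidgaran et al. (2025) combine projection and quantization with conditional MI.

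Yet the trained model can be used without $\Theta$, and independence gives
$$\mathsf I(W;S_n)\le \mathsf I(W,\Theta;S_n)=\mathsf I(W';S_n\mid\Theta).\tag{1}$$
How much is lost in (1)? Can the randomness of the slice replace quantization?

**Secret projections.** A secret random projection can provide differential privacy (Blocki et al., 2012). Closest to our question, Hu et al. (2026) prove this for a Wishart matrix applied to one vector-valued query, under an alignment condition. They also show that it fails when the same matrix is applied to a matrix-valued query. Training to convergence passes arbitrarily many adaptively chosen gradients through one projection, so neither result describes its endpoint. We study that endpoint, using MI rather than differential privacy.

**Random tangent subspaces.** At a constrained minimizer, the slice is tangent to a level set of the objective. The measure of the subspaces tangent to a convex hypersurface is known to be an integral of an elementary symmetric function of its curvatures (Schneider & Weil, 2008, §8.5; Kozhasov & Lerario, 2017). Our density formula adapts this computation to a family of level sets. The main new step is to estimate the entropy of that density by comparing slices of neighboring dimensions.

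**Our contributions.** We give two-sided spectral estimates for the information in the direction of a sliced convex minimizer (Theorem 2.2). To our knowledge, these are the first finite full-sample MI bounds for general convex training on a slice that neither perturb nor quantize the direction. We determine the worst case over $\kappa$-conditioned losses, with the leading constant at both extremes (Theorem 2.5). We then treat local minima of nonconvex objectives (Theorem 3.1).

## 2. Information Bounds for a Hidden Slice

The dataset determines a training objective $F:\mathbb R^D\to\mathbb R$, jointly measurable in the data and the weights. It need not be built from the evaluation loss $\ell$.

**Assumption 2.1.** Almost surely, $F$ is $C^2$, its Hessian is positive definite everywhere, and it attains its minimum over $\mathbb R^D$ at a nonzero point.

Such an $F$ has a unique minimizer on every subspace. With $E$ the column span of $\Theta$, set
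$$W=\operatorname*{arg\,min}_{w\in E}F(w),\qquad U=\frac{W}{\|W\|},\qquad H=\nabla^2F(W).$$
Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $H$. For $0\le p<D$, let $x_p\ge0$ be the unique solution of
$$\sum_{j=1}^D\frac{x_p\lambda_j}{1+x_p\lambda_j}=p.\tag{2}$$
Thus $1/x_p$ is the ridge penalty that leaves $p$ degrees of freedom. It is known to describe the implicit regularization of sketching (Dereziński et al., 2020; LeJeune et al., 2024). Define
$$\Psi_p(H)=\log\det(\mathbf I_D+x_pH),\qquad \Psi^-_p(H)=\sum_{j=3}^D\log(1+x_p\lambda_j),\qquad C_p=\frac D2\log\frac D{D-p}.$$
Both functionals are invariant under rescaling of $H$. Also, $C_p\ge p/2$, and $C_p\sim p/2$ when $p/D\to0$. Let $\sigma$ be the uniform distribution on the unit sphere.

**Theorem 2.2.** *Let $2\le d\le D-3$. Under Assumption 2.1, for almost every dataset,*
$$\mathbb E_\Theta\Psi^-_{d-2}(H)-C_d-\log d\ \le\ \mathbf{KL}(P_{U|S_n}\|\sigma)\ \le\ \mathbb E_\Theta\Psi_{d+2}(H)-C_{d-1}+\log d.\tag{3}$$
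*Consequently, for any law of $S_n$,*
$$\mathsf I(U;S_n)\le \mathbb E\,\Psi_{d+2}(H)-C_{d-1}+\log d.\tag{4}$$
*If the law of $F$ is invariant under rotations of $\mathbb R^D$, then also*
$$\mathsf I(U;S_n)\ge\mathbb E\,\Psi^-_{d-2}(H)-C_d-\log d.$$

The objective need not be close to quadratic, and the variation of its Hessian is unrestricted. Only the shape of the spectrum at the trained weights enters. For a sufficiently spread spectrum, even that shape ceases to matter.

**Corollary 2.3** (Half a nat per coordinate). *Suppose in addition that $\operatorname{tr}H/\lambda_1\ge R>d+2$ almost surely. Then*
$$\mathsf I(U;S_n)\le\frac{d+2}{1-(d+2)/R}-\frac{d-1}2+\log d.$$
*If $d\to\infty$ and $d/R\to0$, the right side is $(1+o(1))\,d/2$. If the law of $F$ is also rotation invariant, then $\mathsf I(U;S_n)=(1+o(1))\,d/2$.*

Now round the single number $\|W\|$ to one of $2^b$ prescribed values, leaving $U$ untouched. By the chain rule and Theorem 1.1, the resulting algorithm satisfies
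$$|\mathrm{gen}(\mu,\mathcal A)|\le\sqrt{\frac{\mathsf I(U;S_n)+b\log2}{2n}}$$
for every loss in $[0,1]$, continuous or not. If $\ell$ depends only on the direction of $w$, no rounding is needed and $b=0$. In the regime of Corollary 2.3, the quantization cost $d\log(M\sqrt{dn})$ is replaced by about $d/2+b\log 2$.

Theorem 2.2 rests on the exact law of $U$. Fix $F$, and let $\mathbb S_+$ be the hemisphere $\{u:\|u\|=1,\ \langle u,\nabla F(0)\rangle<0\}$. For $u\in\mathbb S_+$, let $r>0$ minimize $F(ru)$, and write $g=\nabla F(ru)$ and $H_u=\nabla^2F(ru)$. Then $g\perp u$, and $g\ne0$ for all but one $u$. Put $N=D-2$, and define the positive definite $N\times N$ matrix
$$B(u)=\frac r{\|g\|}\Big(H_u-\frac{H_uuu^\top H_u}{u^\top H_uu}\Big)\Big|_{\{u,g\}^\perp},\tag{5}$$
where the bar denotes restriction of a quadratic form. Let $e_j(B)$ be the $j$-th elementary symmetric function of its eigenvalues.

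**Proposition 2.4.** *Under Assumption 2.1, for every $1\le d\le D-1$,*
$$\frac{\mathrm dP_{U|S_n}}{\mathrm d\sigma}(u)=\frac{2\,e_{d-1}(B(u))}{\beta_{d-1}}\,\mathbf 1\{u\in\mathbb S_+\},\qquad \beta_j=\frac{\Gamma(\frac N2+1)}{\Gamma(\frac j2+1)\,\Gamma(\frac{N-j}2+1)}.$$

Our assumptions give no pointwise control of $r/\|g\|$. However, $B(u)$ is the same for every $d$, and each of these densities integrates to one. The identities for dimensions $d-1$ and $d+1$ therefore constrain the scale of $B(U)$ in dimension $d$. This removes all norms from (3).

### 2.1. Comparison with disintegrated mutual information

We revisit the two solvable models of Nadjahi et al. (2023). Details are in Appendix A.4.

**Gaussian mean estimation.** Let $Z_i\sim\mathcal N(0,\mathbf I_D)$ and $F(w)=\frac1{2n}\sum_i\|w-Z_i\|^2$. For $D\ge6$, $2\le d\le D/2$ and every $n$,
$$\mathsf I(U;S_n)=C_d+O(\log d),\qquad \mathsf I(U;S_n\mid\Theta)=\infty,\qquad \mathsf I(W;S_n)=\infty.\tag{6}$$
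Thus neither hiding the slice nor discarding the norm suffices alone.

For the algorithm that returns $U$, the disintegrated MI is infinite for every $\Theta$, while the ordinary MI is finite. Hence the assertion in Nadjahi et al. (2024, §4.1) that disintegration is always at least as tight as Theorem 1.1 does not hold. The validity of their disintegrated bound is unaffected.

**Linear regression.** Let $F(w)=\frac1n\|y-Xw\|^2$, with $X$ fixed and $y$ a nondegenerate Gaussian vector.

- If $\operatorname{rank}X\ge d+3$, then (4) holds with $H=X^\top X$ and is finite. This includes the case $n<D$.
- If $2\le\operatorname{rank}X\le d$, then $\mathsf I(U;y)=\infty$.

So, up to two values of $d$, the information becomes infinite exactly when the slice can reach the unconstrained optimal loss.

If $X^\top X$ has eigenvalues $j^{-a}$ with $a>1$, and $d\to\infty$ with $D/d\to\infty$, then both sides of (3) equal $(a-\frac12+o(1))\,d$.

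### 2.2. Worst-case information at a given condition number

Let $\mathcal I(D,d,\kappa,n)$ be the supremum of $\mathsf I(U;S_n)$ over all data distributions and all objectives $F=\frac1n\sum_if(\cdot,Z_i)$ satisfying Assumption 2.1 and $\mathbf I_D\preceq\nabla^2f(\cdot,z)\preceq\kappa\mathbf I_D$.

**Theorem 2.5.** *There are universal constants $c,C>0$ such that, for all $D\ge6$, $2\le d\le D/2$, $\kappa\ge1$ and $n\ge1$,*
$$c\,d\log\Big(2+\frac{\kappa d}D\Big)\le\mathcal I(D,d,\kappa,n)\le C\,d\log\Big(2+\frac{\kappa d}D\Big).$$
*Moreover, as $d\to\infty$, uniformly in $n$,*
$$\mathcal I\sim\frac d2\quad\text{if }\frac{\kappa d}D\to0,\qquad\qquad \mathcal I\sim d\log\frac{\kappa d}D\quad\text{if }\frac{\kappa d}D\to\infty.$$

Ill-conditioning therefore has no first-order cost until $\kappa$ reaches the compression ratio $D/d$.

## 3. Nonconvex Objectives and Neural Networks

Now let $F$ be any $C^2$ objective, such as the training loss of a network with smooth activations. We add weight decay, $F_\gamma(w)=F(w)+\frac\gamma2\|w\|^2$, and draw the scalar $\gamma$ from a density $q$, independently of $(S_n,\Theta)$. This draw randomizes the norm, so nothing needs to be rounded.

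Let $\omega_j=2\pi^{j/2}/\Gamma(j/2)$ and $c_d=\omega_d\omega_{D-d}/\omega_{D-1}$. Write $\mathrm{kl}$ for the binary relative entropy.

**Theorem 3.1.** *Let $n\ge8$, $1\le d<D$ and $\delta\in(0,1)$. Fix a positive probability density $\nu$ on $(0,\infty)$. With probability at least $1-\delta$ over $(S_n,\Theta,\gamma)$, the following holds for every nonzero $w\in E$ whose gradient $g=\nabla F_\gamma(w)$ and Hessian $H=\nabla^2F_\gamma(w)$ satisfy $\Theta^\top g=0$, $g\ne0$ and $\Theta^\top H\Theta\succ0$:*
$$n\,\mathrm{kl}\big(\widehat{\mathcal R}_n(w)\,\|\,\mathcal R(w)\big)\le\log\det(\Theta^\top H\Theta)+(d-1)\log\frac{\|w\|}{\|g\|}+\log\frac{c_d\,q(\gamma)}{\|w\|\,\nu(\|w\|)}+\log\frac{2\sqrt n}\delta.$$

Evaluating the bound requires one full gradient and one $d\times d$ Hessian. A larger residual gradient lowers it, because a small rotation of the slice then moves the minimizer further.

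Hessian determinants arise similarly in objective perturbation (Chaudhuri et al., 2011), where a random linear term is added to the objective. Clerico et al. (2025) use the randomness of initialization to bound the error of deterministic training. Their bound accumulates along the trajectory and diverges with the training time, whereas Theorem 3.1 applies at convergence. We have not evaluated it numerically.

## 4. Conclusion

An undisclosed random slice makes the direction of a deterministic convex minimizer absolutely continuous, with relative entropy governed by the Hessian spectrum. Conditioning on the slice discards this effect. Our two-sided estimates require smoothness, convexity and exact minimization. Extending them to ReLU networks, early stopping or structured projections remains open.

## References

Barthelmé, S., Amblard, P.-O., and Tremblay, N. Asymptotic equivalence of fixed-size and varying-size determinantal point processes. *Bernoulli*, 2019.

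Blocki, J., Blum, A., Datta, A., and Sheffet, O. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

Bu, Y., Zou, S., and Veeravalli, V. V. Tightening mutual information based bounds on generalization error. *ISIT*, 2019.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.

Clerico, E., Farghly, T., Deligiannidis, G., Guedj, B., and Doucet, A. Generalisation under gradient descent via deterministic PAC-Bayes. *ALT*, 2025.

Darroch, J. N. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. Precise expressions for random projections: Low-rank approximation and randomized Newton. *NeurIPS*, 2020.

Halko, N., Martinsson, P.-G., and Tropp, J. A. Finding structure with randomness. *SIAM Review*, 2011.

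Hu, Y., Düngler, J., Schölkopf, B., and Sanyal, A. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

Kozhasov, K. and Lerario, A. On the number of flats tangent to convex hypersurfaces in random position. arXiv:1702.06518, 2017.

LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G., and Tibshirani, R. J. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.

Li, C., Farkhoor, H., Liu, R., and Yosinski, J. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.

Lotfi, S., Finzi, M., Kapoor, S., Potapczynski, A., Goldblum, M., and Wilson, A. G. PAC-Bayes compression bounds so tight that they can explain generalization. *NeurIPS*, 2022.

Maurer, A. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

Nadjahi, K., Greenewald, K., Brüel Gabrielsson, R., and Solomon, J. Slicing mutual information generalization bounds for neural networks. Short version, 2023; extended version, *ICML*, 2024, arXiv:2406.04047.

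Schneider, R. and Weil, W. *Stochastic and Integral Geometry*. Springer, 2008.

Sefidgaran, M., Nadjahi, K., and Zaidi, A. Tighter CMI-based generalization bounds via stochastic projection and quantization. *NeurIPS*, 2025.

Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A. Postponed Proofs for Section 2

### A.1. A change of variables

Fix any $F\in C^2(\mathbb R^D)$. For $w\ne0$, write $r=\|w\|$, $u=w/r$, $g=\nabla F(w)$ and $H=\nabla^2F(w)$. For a subspace $V$, let
$$\mathcal L(V)=\{w\in V\setminus\{0\}:\ g\ne0,\ g\perp V,\ H|_V\succ0\}.$$

**Lemma A.1.** *Let $E$ be a uniform $d$-dimensional subspace, with $1\le d<D$. For measurable $\varphi\ge0$,*
$$\mathbb E\sum_{w\in\mathcal L(E)}\varphi(w,E)=c_d\int\sum_{r>0:\,ru\in\mathcal L(\mathbb Ru)}\Big(\frac r{\|g\|}\Big)^{d-1}\mathbb E_V\Big[\varphi(ru,V)\frac{\det H|_V}{u^\top Hu}\mathbf 1\{H|_V\succ0\}\Big]\mathrm d\sigma(u),$$
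*where $V$ is uniform among the $d$-dimensional subspaces satisfying $u\in V\subset g^\perp$.*

*Proof.* Tangent vectors to the Grassmannian $\mathrm{Gr}(d,D)$ at $E$ are linear maps $A:E\to E^\perp$. With the Frobenius metric, its volume is $\prod_{i=1}^d\omega_{D+1-i}/\omega_i$.

Let $\mathcal M=\{(w,E):w\in\mathcal L(E)\}$. Since $H|_E$ is invertible, the implicit function theorem makes $w$ locally a $C^1$ function of $E$ on $\mathcal M$. Give $\mathcal M$ the metric pulled back from the Grassmannian. The left side of the lemma is then $\int_{\mathcal M}\varphi$ divided by $\operatorname{vol}\mathrm{Gr}(d,D)$. We apply the coarea formula to $(w,E)\mapsto u$.

Let $P$ be the orthogonal projector onto $E$. Its derivative in direction $A$ is $A+A^\top$, with $A$ extended by zero on $E^\perp$. Differentiating $Pw=w$ and $Pg=0$ gives
$$(\mathbf I_D-P)\dot w=Aw,\qquad P\dot w=-(H|_E)^{-1}(A^\top g+PHAw).$$
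Let $Q$ be the projector onto $E'=E\cap u^\perp$, and set
$$a_1=Au\in E^\perp,\qquad a_2=QA^\top g/\|g\|\in E'.$$
Choose orthonormal bases of $E$ and $E^\perp$ beginning with $u$ and $g/\|g\|$. Then $a_1$ is the first column of $A$, and $a_2$ is the rest of its first row. Together they form $D-1$ orthonormal coordinates of $A$.

We have $Aw=ra_1$ and $A^\top g=\|g\|a_2+\langle a_1,g\rangle u$. Therefore $\dot u=(\mathbf I_D-uu^\top)\dot w/r$ has components
$$\Big(a_1,\ -\frac{\|g\|}rQ(H|_E)^{-1}a_2+Ta_1\Big)\in E^\perp\oplus E'$$
for some linear map $T$. This is block triangular in $(a_1,a_2)$ and independent of the other coordinates. By the Schur complement formula, the normal Jacobian is
$$\Big(\frac{\|g\|}r\Big)^{d-1}\det\big((H|_E)^{-1}\big|_{E'}\big)=\Big(\frac{\|g\|}r\Big)^{d-1}\frac{u^\top Hu}{\det H|_E}>0.$$

The fiber over $u$ is a disjoint union indexed by the radii in the statement. These are isolated, hence countable. Each part is the open subset $\{H|_V\succ0\}$ of $\{V:u\in V\subset g^\perp\}$, and the latter is isometric to $\mathrm{Gr}(d-1,D-2)$. The coarea formula gives the result with constant
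$$\omega_D\,\frac{\operatorname{vol}\mathrm{Gr}(d-1,D-2)}{\operatorname{vol}\mathrm{Gr}(d,D)}=\frac{\omega_d\omega_{D-d}}{\omega_{D-1}}=c_d.\qquad\square$$

### A.2. Proof of Proposition 2.4

Almost surely, $E$ misses the global minimizer and is not orthogonal to $\nabla F(0)\ne0$. Thus $W\neq0$ and $\mathcal L(E)=\{W\}$. The sum over $r$ in Lemma A.1 has one term for almost every $u\in\mathbb S_+$, and none for $u\notin\mathbb S_+$.

By the Schur complement formula,
$$\Big(\frac r{\|g\|}\Big)^{d-1}\frac{\det H|_V}{u^\top Hu}=\det B(u)|_{V\cap u^\perp}.$$
Here $V\cap u^\perp$ is a uniform $(d-1)$-dimensional subspace of $\{u,g\}^\perp$. In any orthonormal basis, $e_{d-1}(B)$ is the sum of the principal minors of order $d-1$. Taking a uniformly random basis shows that the displayed determinant has mean $e_{d-1}(B)/\binom N{d-1}$.

Finally, the duplication formula $j!=2^j\pi^{-1/2}\Gamma(\frac{j+1}2)\Gamma(\frac j2+1)$ gives $c_d/\binom N{d-1}=2/\beta_{d-1}$. $\square$

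### A.3. Proof of Theorem 2.2

We first compare elementary symmetric functions with determinants. The Bernoulli representation used here is familiar from determinantal point processes (Barthelmé et al., 2019).

**Lemma A.2.** *Let $B\succ0$ have eigenvalues $b_1,\dots,b_N$, and let $1\le k<N$. Write $e_j=e_j(B)$ and $m(y)=\sum_j yb_j/(1+yb_j)$. For $y_+=e_k/e_{k+1}$ and $y_-=e_{k-1}/e_k$,*
$$m(y_+)\le k+1,\qquad 2e_ky_+^k\le\det(\mathbf I_N+y_+B),$$
$$m(y_-)\ge k-1,\qquad 2e_ky_-^k\ge\frac{\det(\mathbf I_N+y_-B)}{k+1}.$$

*Proof.* Let $X_y$ be a sum of independent Bernoulli variables with means $yb_j/(1+yb_j)$. Then
$$\mathbb P(X_y=j)=\frac{e_jy^j}{\det(\mathbf I_N+yB)},\qquad \operatorname{Var}X_y\le\mathbb EX_y=m(y).$$
This distribution is log-concave by Newton's inequalities, so two consecutive values in $\{0,\dots,N\}$ with equal probability are both modes. Darroch (1964) proved that every mode of a sum of independent Bernoulli variables is within $1$ of its mean.

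At $y_+$, both $k$ and $k+1$ are modes. Hence $m(y_+)\le k+1$ and $2\,\mathbb P(X_{y_+}=k)\le1$.

At $y_-$, both $k-1$ and $k$ are modes, so $k-1\le m(y_-)\le k$. Let $h=\mathbb P(X_{y_-}=k)$. Adding an independent uniform variable on $[0,1]$ to $X_{y_-}$ produces a density bounded by $h$, with variance at most $k+\frac1{12}$. Any density bounded by $h$ has variance at least $1/(12h^2)$. Hence
$$2h\ge\frac2{\sqrt{12k+1}}\ge\frac1{k+1}.\qquad\square$$

*Proof of Theorem 2.2.* Fix the dataset, and set $k=d-1$ and $B=B(U)$. Expectations are over $U$, and $H_U=H$. By Proposition 2.4,
$$\mathbf{KL}(P_{U|S_n}\|\sigma)=\mathbb E\log(2e_k)-\log\beta_k.\tag{7}$$

*Step 1: neighboring dimensions.* Proposition 2.4 in dimension $j+1$ gives $2\int_{\mathbb S_+}e_j(B(u))\,\mathrm d\sigma(u)=\beta_j$. Using $j=k\pm1$, we obtain
$$\mathbb E\,[1/y_+]=\beta_{k+1}/\beta_k,\qquad \mathbb E\,[y_-]=\beta_{k-1}/\beta_k.$$
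Extend $\phi(t)=\log\beta_t$ to real $t\in[0,N]$. It is concave, and $\phi(0)=0$. Jensen's inequality and concavity give
$$\mathbb E\log(1/y_+)\le\phi'(k),\qquad \mathbb E\log(1/y_-)\ge\phi'(k).\tag{8}$$

*Step 2: passing to the Hessian.* The matrix in parentheses in (5) is positive semidefinite, annihilates $u$, and is obtained from $H$ by subtracting a positive semidefinite matrix of rank one. Its eigenvalues on $u^\perp$ therefore interlace those of $H$. Restriction to $g^\perp$ interlaces them again. With $\rho=r/\|g\|$ and $b_1\ge\dots\ge b_N$, we get
$$\rho\lambda_{j+2}\le b_j\le\rho\lambda_j\qquad(1\le j\le N).$$
Consequently, for every $y>0$,
$$m(y)\le\sum_{j=1}^D\frac{y\rho\lambda_j}{1+y\rho\lambda_j}\le m(y)+2.$$
Lemma A.2 and (2) imply $\rho y_+\le x_{d+2}$ and $\rho y_-\ge x_{d-2}$. Hence
$$\log\det(\mathbf I_N+y_+B)\le\Psi_{d+2}(H),\qquad\log\det(\mathbf I_N+y_-B)\ge\Psi^-_{d-2}(H).$$
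Insert the determinant bounds of Lemma A.2 into (7) and use (8). With $\Lambda=\phi(k)-k\phi'(k)$, this yields
$$\mathbb E\Psi^-_{d-2}(H)-\Lambda-\log d\le\mathbf{KL}(P_{U|S_n}\|\sigma)\le\mathbb E\Psi_{d+2}(H)-\Lambda.\tag{9}$$
The upper bound is trivial if its right side is infinite. In the lower bound, every term has an integrable negative part, so the expectations may be added.

*Step 3: the constant.* Integration by parts gives $\Lambda=-\int_0^kt\phi''(t)\,\mathrm dt$. In terms of the trigamma function $\psi_1$,
$$-\phi''(t)=\tfrac14\psi_1\big(\tfrac{t+2}2\big)+\tfrac14\psi_1\big(\tfrac{D-t}2\big).$$
The standard bounds $1/z\le\psi_1(z)\le1/(z-\frac12)$, for $z\geq1$, give
$$2\Lambda\ge\int_0^k\Big(\frac D{D-t}-\frac2{t+2}\Big)\mathrm dt=2C_{d-1}-2\log\frac{d+1}2,$$
$$2\Lambda\le\int_0^k\frac D{D-1-t}\,\mathrm dt\le2C_d.$$
Together with (9), these prove (3).

Finally, $\mathbb E_{S_n}\mathbf{KL}(P_{U|S_n}\|\sigma)=\mathsf I(U;S_n)+\mathbf{KL}(P_U\|\sigma)$. This gives (4). Under rotation invariance $P_U=\sigma$, which gives the lower bound. $\square$

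### A.4. Proof of Corollary 2.3 and derivations for Section 2.1

**Corollary 2.3.** Let $z=x_p\operatorname{tr}H$. By (2), $p\ge z/(1+z/R)$. For $p<R$, it follows that $\Psi_p(H)\le z\le p/(1-p/R)$. Apply (4) with $C_{d-1}\ge(d-1)/2$.

For the lower bound, $\log(1+t)\ge t/(1+t)$ gives $\Psi^-_{d-2}(H)\ge d-4$. Since $D\ge R$, the assumption $d/R\to0$ also gives $C_d\sim d/2$. $\square$

**Gaussian mean estimation.** The law of $F$ is rotation invariant, and $H=\mathbf I_D$. Thus $\Psi_p(H)=2C_p$, and $\Psi^-_p(H)\ge2C_p-2\log2$ for $p\le D/2$. In the stated range, $C_d-C_{d-2}\le2$ and $C_{d+2}-C_d\le6$. Theorem 2.2 gives the first claim in (6).

Moreover, $P_{U|S_n}$ is supported on a hemisphere, so its divergence from $\sigma$ is at least $\log2$. We record the resulting bound:
$$\mathsf I(U;S_n)\ge\max\{\log2,\ d/2-5-\log d\}.\tag{10}$$

Given any $\Theta$, the direction $U$ is a function of $S_n$ with a nonatomic law, so the conditional MI is infinite. With $\bar Z$ the sample mean, the event $\langle W,\bar Z-W\rangle=0$ has probability one under the joint law and zero under the product of the marginals. Hence $\mathsf I(W;S_n)=\infty$.

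**Linear regression.** Suppose $\operatorname{rank}X\ge d+3$. Then (2) has a finite solution for $p=d+2$, even if $X^\top X$ is singular. Add $\frac\epsilon n\|w\|^2$ to $F$, apply (4), and let $\epsilon\downarrow0$. Almost surely, $X\Theta$ has full column rank and the minimizers converge to $W\ne0$. The right side of (4) converges, and MI is lower semicontinuous under weak convergence. This proves the upper bound.

If $2\le\operatorname{rank}X\le d$, then $X\Theta$ and $X$ almost surely have the same column space. For any minimizer, $XW$ is the projection of $y$ onto that space. Thus $XU/\|XU\|$ is a nonatomic function of $y$, and the MI is infinite.

For $\lambda_j=j^{-a}$, put $x=s^a$ with $s$ of order $d$, and let $J=\int_0^\infty(1+t^a)^{-1}\mathrm dt$. Comparing monotone sums with integrals gives
$$\sum_j\frac{x\lambda_j}{1+x\lambda_j}\sim sJ,\qquad \sum_j\log(1+x\lambda_j)\sim s\int_0^\infty\log(1+t^{-a})\,\mathrm dt=asJ,$$
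where the last equality is integration by parts. Hence $\Psi_{d\pm2}\sim ad$. The first two summands are $O(\log d)$, so $\Psi^-_{d-2}\sim ad$ as well.

### A.5. Proof of Theorem 2.5

Put $\tau=\kappa d/D$.

**Upper bound.** For $0\le t\le t_1$,
$$\log(1+t)=\frac t{1+t}\Big(\log(1+t)+\frac{\log(1+t)}t\Big)\le\frac t{1+t}\big(1+\log(1+t_1)\big).$$
Summing at $t=x_p\lambda_j$ gives $\Psi_p(H)\le p+p\log(1+x_p\lambda_1)$.

By (2), $x_p\lambda_D\le p/(D-p)$. For $p=d+2$, we have $p\le2d$ and $D-p\ge D/6$, so $x_p\lambda_1\le12\tau$. Thus (4) yields
$$\mathcal I\le\frac{d+5}2+\log d+(d+2)\log(1+12\tau).\tag{11}$$

**Lower bound.** Fix $\eta\in(0,1)$ and let $m=d-\lfloor\eta(d-1)\rfloor$. Then
$$2\le m\le d,\qquad m-1\ge(1-\eta)(d-1),\qquad d-m+1\ge\eta d/2.$$
Write $w=(w_1,w_2)\in\mathbb R^m\times\mathbb R^{D-m}$. Take $Z_i\sim\mathcal N(0,\mathbf I_m)$ and
$$f(w,z)=\tfrac\kappa2\|w_1-z\|^2+\tfrac12\|w_2\|^2.$$
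Realize $E$ as the span of a standard Gaussian $D\times d$ matrix, with row blocks $G_1$ and $G_2$. Define $K\succeq0$ by
$$v^\top Kv=\min\{\|G_2y\|^2:G_1y=v\}.$$
Taking $y=G_1^\dagger v$ shows that $\|K\|\le\|G_2\|^2\|G_1^\dagger\|^2$.

The block $W_1$ minimizes $\kappa\|v-\bar Z\|^2+v^\top Kv$, so $\bar Z-W_1=KW_1/\kappa$. In particular, $W_1\ne0$ almost surely, and
$$\Delta:=\Big\|\frac{W_1}{\|W_1\|}-\frac{\bar Z}{\|\bar Z\|}\Big\|\le\frac{2\|\bar Z-W_1\|}{\|W_1\|}\le\frac{2\|K\|}\kappa.$$

We use two Gaussian estimates (Halko et al., 2011, §10 and Proposition A.3). First, $\mathbb E\|G_2\|\le\sqrt{D-m}+\sqrt d\le2\sqrt D$. Second, with $l=d-m+1$,
$$\mathbb P(\|G_1^\dagger\|\ge t)\le(2\pi l)^{-1/2}\big(e\sqrt d/(lt)\big)^l\qquad(t>0).$$
The second gives $\mathbb E\log\|G_1^\dagger\|\le1+\log(e\sqrt d/l)$. Therefore
$$\mathbb E\log\Delta\le\log\frac{32e^4}{\eta^2\tau}.$$

The variable $\Delta$ is a function of $(U,S_n)$. Under the product of their marginals, $\bar Z/\|\bar Z\|$ is uniform and independent of $U$. In the unit sphere of $\mathbb R^m$, a cap of chordal radius $t\le1$ has normalized area at most $t^{m-1}$, by monotonicity of surface area for convex bodies. Consequently,
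$$\mathbb E_{P_U\otimes P_{S_n}}\Delta^{-(1-\eta)(m-1)}\le\int_0^1s^{-(1-\eta)}\,\mathrm ds=\frac1\eta.$$
Apply the Donsker–Varadhan inequality to $-(1-\eta)(m-1)\log\Delta$. Whenever $\eta^2\tau\ge32e^4$, it gives
$$\mathcal I\ge(1-\eta)^2(d-1)\log\frac{\eta^2\tau}{32e^4}-\log\frac1\eta.\tag{12}$$

**Combining the bounds.** The upper bound of the stated order follows from (11). For the lower bound, use (12) with $\eta=1/2$ when $\tau$ exceeds a sufficiently large universal constant, and use (10) otherwise.

If $d\to\infty$ and $\tau\to0$, then (10) and (11) give $\mathcal I\sim d/2$. If $d\to\infty$ and $\tau\to\infty$, then (11) and (12), with $\eta$ arbitrarily small, give $\mathcal I\sim d\log\tau$. $\square$

## B. Postponed Proof for Section 3

*Proof of Theorem 3.1.* Define $\mathcal L$, $g$ and $H$ using $F_\gamma$, and set
$$\xi(w)=e^{n\,\mathrm{kl}(\widehat{\mathcal R}_n(w)\|\mathcal R(w))},\qquad J(w,E)=\frac{c_d\,q(\gamma)\det H|_E}{r\,\nu(r)}\Big(\frac r{\|g\|}\Big)^{d-1}.$$
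Fix $S_n$ and $\gamma$ with $q(\gamma)>0$. Lemma A.1 gives
$$\mathbb E_\Theta\sum_{w\in\mathcal L(E)}\frac{\xi(w)}{J(w,E)}\le\frac1{q(\gamma)}\int\sum_{r>0:\,ru\in\mathcal L(\mathbb Ru)}\frac{\xi(ru)\,r\,\nu(r)}{u^\top Hu}\,\mathrm d\sigma(u).$$

Let $h_u(r)=-\langle u,\nabla F(ru)\rangle/r$, a $C^1$ function that does not depend on $\gamma$. Every radius in the sum satisfies
$$h_u(r)=\gamma,\qquad h_u'(r)=-u^\top Hu/r\ne0.$$
Integrating against $q(\gamma)\,\mathrm d\gamma$ and applying the one-dimensional area formula to $h_u$ yields
$$\mathbb E_{\Theta,\gamma}\sum_{w\in\mathcal L(E)}\frac{\xi(w)}{J(w,E)}\le\int\!\!\int_0^\infty\xi(ru)\,\nu(r)\,\mathrm dr\,\mathrm d\sigma(u).$$

For fixed $w$ and $n\ge8$, Maurer (2004) proved that $\mathbb E_{S_n}\xi(w)\le2\sqrt n$. By Tonelli's theorem and Markov's inequality, the sum $\sum_{w\in\mathcal L(E)}\xi(w)/J(w,E)$ is at most $2\sqrt n/\delta$ with probability at least $1-\delta$. On that event each summand obeys the same bound. Taking logarithms proves the theorem. $\square$
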